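\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Span}{\texttt{SpanSearch}}
\newcommand{\inapp}{\hfill\textnormal{\small\itshape(Proof in the appendix)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries Span Search with Accurate Function Values:\\
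Near-Optimal Dimension-Free Complexity for Every\\
Gradient-Error Law of Varying Orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity bounds for unreliable gradients usually describe the error by its bias, its moments, or the probability that it is small. We determine the complexity of each individual error distribution. In our model, function-value differences are available to any requested accuracy, the dimension is unrestricted, and the gradient error has an arbitrary law $\nu$ whose orientation is unknown and may vary with the query point. The deciding quantity is $b_\nu(r)$, the expected number of independent errors needed for their affine hull to come within distance $r$ of the origin. For smooth $\mu$-strongly convex objectives with condition number $\kappa$, the minimax number of oracle calls is $\max_{1\le T\le\sqrt\kappa}T\,b_\nu(\sqrt{\mu\eps T})$, up to logarithmic factors and a constant rescaling of the accuracy $\eps$. We prove corresponding formulas for smooth convex and nonconvex objectives, the latter without logarithmic factors. No moment, symmetry, or unbiasedness condition is imposed. The lower bounds hold for randomized algorithms that know $\nu$ and receive exact function values. The upper bounds are attained by a method that knows the parameters of the function class and nothing about $\nu$.
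\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic adaptive search uses function values to decide whether a step built from an unreliable gradient should be accepted. A rejected estimate is discarded, the step size is reduced, and another estimate is drawn. If sufficiently accurate estimates occur often enough, this procedure recovers the complexity of the gradient method \cite{CS18,JSX24}. Zhang, Liao, Han, and Guo \cite{ZLHG26} combine such a search with Nesterov momentum. Their method, \texttt{SAAS}, tolerates biased and heavy-tailed errors. On strongly convex problems it is accelerated down to an accuracy of order $\widetilde\epsilon_{\rm g}^{\,2}/\mu$, where $\widetilde\epsilon_{\rm g}$ bounds the mean error norm.

These guarantees depend on the error only through its norm. An experiment in \cite[Section~4.2]{ZLHG26} indicates that this loses information. Four oracles with the same error-norm distribution and different error directions produce different running times, and different rankings of the methods. The observation raises two questions. Which property of an error distribution determines the cost of optimization? Can one method achieve that cost for all distributions at once?

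We answer both questions when function-value comparisons are accurate. Our starting point is that a rejected estimate is worth keeping. Suppose $G_i=\nabla\phi(y)+e_i$, $i\le k$, have been drawn at the same point. With $k$ finite differences, one can compute the projection of $\nabla\phi(y)$ onto their span. Whenever $\sum_ic_i=1$,
\[
\sum_{i=1}^kc_iG_i-\nabla\phi(y)=\sum_{i=1}^kc_ie_i .
\]
The error of the projection is therefore at most $\dist(0,\aff\{e_1,\dots,e_k\})$. The projection is at least as accurate as the sample mean, the best single sample, any trimmed mean, and any extrapolation that cancels a bias. We call the expected number of samples needed to bring this distance down to $r$ the \emph{cancellation profile} $b_\nu(r)$.

Our main result is that, in the model below, no algorithm can do substantially more with the errors than cancel them in this way. Every other feature of $\nu$ affects the complexity by at most logarithmic factors and a constant rescaling of the accuracy.

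\subsection{Problem setting and oracle models}\label{sec:setting}

We minimize $\phi:\R^n\to\R$ from the initial point $x_0=0$, and write $\phi^\star=\inf\phi$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\begin{assumption}[Function classes]\label{ass:class}
The gradient of $\phi$ is $L$-Lipschitz, and one of the following holds.
\begin{enumerate}[leftmargin=1.3cm]
\item[(sc)] $\phi$ is $\mu$-strongly convex and $\phi(0)-\phi^\star\le\Delta$. We set $\kappa=L/\mu$.
\item[(cvx)] $\phi$ is convex and has a minimizer $x^\star$ with $\|x^\star\|\le R$.
\item[(nc)] $\phi(0)-\phi^\star\le\Delta$.
\end{enumerate}
A point $x$ is an \emph{$\eps$-solution} if $\phi(x)-\phi^\star\le\eps$ in the first two cases, and if $\|\nabla\phi(x)\|\le\eps$ in the third.
\end{assumption}

As in \cite{ZLHG26}, each oracle is a measurable probability kernel: given the past, the law of its output depends only on the current input.

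\begin{assumption}[First-order oracle (FO)]\label{ass:fo}
At $y\in\R^n$, the oracle returns a random vector $G(y)$. We write $\nu_y$ for the law of $G(y)-\nabla\phi(y)$. Given a Borel probability measure $\nu$ on $\R^m$, the oracle \emph{has error law $\nu$} if
\begin{equation}\label{eq:oracle}
G(y)=\nabla\phi(y)+U(y)e,\qquad e\sim\nu,
\end{equation}
where $U(y):\R^m\to\R^n$ is a linear isometry, measurable in $y$ and unknown to the algorithm.
\end{assumption}

\begin{assumption}[Zeroth-order oracle (ZO)]\label{ass:zo}
Given $x,x'\in\R^n$ and a tolerance $\omega>0$, the oracle returns a number within $\omega$ of $\phi(x')-\phi(x)$.
\end{assumption}

\begin{remark}[Scope of the model]
Model \eqref{eq:oracle} fixes the joint law of all lengths and angles among errors drawn at one point. Their orientation may change with the point, as it does for minibatch errors and for errors aligned with the gradient.

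Assumption~\ref{ass:zo} holds for exact values. It also follows from the bounded zeroth-order oracle of \cite{ZLHG26}, whose difference error is at most $\gamma\epsilon_{\rm f}$ for any input $\gamma>0$. However, \texttt{SAAS} sets $\gamma$ equal to its trial step size, whereas we request much smaller tolerances. Our upper bounds do not cover function values with an irreducible error.
\end{remark}

\begin{definition}[Minimax complexity]
Fix the class parameters and $\eps$. For $\bullet\in\{{\rm sc},{\rm cvx},{\rm nc}\}$, let $\mathcal N_\bullet(\nu)$ be the least $N$ with the following property. For every $n\ge m$, some randomized algorithm makes at most $N$ oracle calls in total and returns an $\eps$-solution with probability at least $2/3$, for every $\phi$ in the class, every FO with error law $\nu$, and every ZO. If there is no such $N$, the complexity is $+\infty$.
\end{definition}

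\begin{definition}[Cancellation profile]
For independent $e_1,e_2,\ldots\sim\nu$ and $r>0$, let
\[
\tau_\nu(r)=\inf\bigl\{k\ge1:\dist(0,\aff\{e_1,\dots,e_k\})\le r\bigr\},
\qquad b_\nu(r)=\E\,\tau_\nu(r)\in[1,\infty].
\]
An arbitrary FO \emph{has profile at most $b$} if $b$ is nonincreasing and $b_{\nu_y}\le b$ for all $y$. For $H\ge1$, put
\begin{equation}\label{eq:S}
S_b(r,H)=\max_{T\in\mathbb N,\ 1\le T\le H}T\,b(r\sqrt T),\qquad S_\nu=S_{b_\nu}.
\end{equation}
\end{definition}

\subsection{Contributions}

\begin{itemize}[leftmargin=0.4cm]
\item For every law $\nu$ and all sufficiently small $\eps$, Theorems~\ref{thm:sc}, \ref{thm:cvx}, and~\ref{thm:nc} show that
\[
\mathcal N_{\rm sc}\approx S_\nu\bigl(\sqrt{\mu\eps},\sqrt\kappa\bigr),\qquad
\mathcal N_{\rm cvx}\approx S_\nu\Bigl(\frac\eps R,\sqrt{\frac{LR^2}\eps}\Bigr),\qquad
\mathcal N_{\rm nc}\approx\frac{L\Delta}{\eps^2}\,b_\nu(\eps).
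\]
The upper and lower bounds differ by absolute constants, both in front and in the argument of $b_\nu$. In the first two cases they also differ by logarithms of the class parameters and $\eps$. Neither these factors nor the admissible range of $\eps$ depends on $\nu$ or $m$.

\item The upper bounds are attained by \Span{}, which receives no information about the gradient errors. It responds to a failed accuracy test by enlarging the span of its samples. Its guarantees hold for every FO in terms of the profile of that oracle.

\item The lower bounds must use the prescribed law, so we cannot design a convenient noise distribution. We construct objectives on which a rough approximation of the next useful direction gives no access to the one after it. We then show how any law can be oriented to hide that direction until the errors nearly cancel.

\item We compute the profile of every Gaussian law up to constants, including the biased ones. We also give two laws with the same error norm, mean, and covariance whose strongly convex complexities at small $\eps$ are $\sqrt{m\kappa}$ and $m\sqrt\kappa$, up to logarithms.
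\end{itemize}

\section{Algorithm: Span Search}\label{sec:algo}

\Span{} consists of a gradient estimator and an outer iteration. The estimator decides from function values how many gradient samples to draw.

\subsection{Testing the span}

One ZO call estimates a directional derivative to any tolerance $\eta>0$. For $u\ne0$, take $h=\eta/(L\|u\|^2)$, request $\phi(y+hu)-\phi(y)$ with $\omega=h\eta/2$, and divide by $h$. By smoothness, the result is within $Lh\|u\|^2/2+\omega/h=\eta$ of $\ip{\nabla\phi(y)}u$. We denote it by $\mathsf D(y,u,\eta)$, and set $\mathsf D(y,0,\eta)=0$.

\begin{algorithm}[t]
\caption{\textsc{Estimate}$(y,r,K,\delta)$}\label{alg:est}
\begin{algorithmic}[1]
\State \textbf{Input:} point $y$, radius $r>0$, integer $K\ge0$, and $\delta\in(0,1)$.
\State Set $\eta=r/20$, $\ell=\lceil4\ln(6/\delta)\rceil$, $p_0=0$, and $\rho_j=2^{K-j}r$ for $0\le j\le K$.
\State Draw $J\in\{0,\dots,K\}$ with $\Prob(J\ge j)=4^{-j}$.
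\State For $i\le\ell$, draw $w_i\sim N(0,I_n)$ and set $a_i=\mathsf D(y,w_i,\eta)$.
\For{$k=1,2,\dots$}
\State \textbf{Enlarge the span.} Query FO at $y$ to obtain $G_k$.
\State Orthonormalize $G_k$ against $q_1,\dots,q_{k-1}$ to obtain $q_k$, with $q_k=0$ if $G_k$ is in their span.
\State Set $p_k=p_{k-1}+\mathsf D(y,q_k,\eta/(2k))\,q_k$.
\State \textbf{Test.} Draw $w_{\ell+k}\sim N(0,I_n)$, set $a_{\ell+k}=\mathsf D(y,w_{\ell+k},\eta)$, and compute
\[
s_k=\Bigl(\frac1{\ell+k}\sum_{i=1}^{\ell+k}(a_i-\ip{p_k}{w_i})^2\Bigr)^{1/2}.
\]
\State Leave the loop if $s_k\le2\rho_J/5$.
\EndFor
\State For $j\le J$, set $h_j=p_{k(\rho_j)}$, where $k(\rho)=\inf\{k\ge1:s_k\le2\rho/5\}$.
\State \Return $\hat g=h_0+\sum_{j=1}^J4^j(h_j-h_{j-1})$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:est}, the vector $p_k$ approximates the projection of $g=\nabla\phi(y)$ onto the sampled span. The statistic $s_k$ estimates $\|g-p_k\|$. A run that leaves the loop at index $k$ uses at most $3k+\ell$ oracle calls. For the analysis, we continue the loop indefinitely. The resulting sequence $(p_k,s_k)_{k\ge1}$ is independent of $J$.

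\begin{lemma}[Accuracy and cost of the test]\label{lem:test}
Suppose FO has profile at most $b$, with $b(r/8)<\infty$. For every $\rho\ge r$,
\[
\E\,k(\rho)\le2b(\rho/8),\qquad \E\|p_{k(\rho)}-g\|^2\le\rho^2+\delta\|g\|^2 .
\]
\inapp
\end{lemma}

\subsection{Randomizing the accuracy}

Momentum tolerates much more variance than bias. It is therefore wasteful to reach the finest radius $r$ at every iteration. The random level $J$ is the multilevel debiasing device of \cite{RG15}, applied here to nested projections.

\begin{lemma}[Moments of the estimator]\label{lem:est}
Under the conditions of Lemma~\ref{lem:test}, put $\bar r^2=r^2+\delta\|g\|^2$. Then
\[
\|\E\hat g-g\|\le\bar r,\qquad \E\|\hat g-g\|^2\le9(K+1)4^K\bar r^2 .
\]
The expected number of oracle calls is at most $\ell+6(K+1)4^{-K}S_b(r/8,4^K)$. \inapp
\end{lemma}

\subsection{Momentum and Lyapunov function}

\begin{algorithm}[t]
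\caption{\Span{} for strongly convex objectives}\label{alg:sc}
\begin{algorithmic}[1]
\State \textbf{Input:} $L,\mu,\Delta,\eps$.
\State Set $\alpha=1/(2\sqrt\kappa)$, $r=\sqrt{\mu\eps}/20$, $\delta=1/(32\sqrt\kappa)$, and $N=\lceil4\sqrt\kappa\ln(24\Delta/\eps)\rceil$.
\State Let $K\ge0$ be the largest integer with $(K+1)4^K\le\sqrt\kappa$, and set $x_0=z_0=0$.
\For{$t=0,\dots,N-1$}
\State $y_t=(x_t+\alpha z_t)/(1+\alpha)$ and $\hat g_t=\textsc{Estimate}(y_t,r,K,\delta)$.
\State $x_{t+1}=y_t-\hat g_t/L$ and $z_{t+1}=(1-\alpha)z_t+\alpha y_t-(\alpha/\mu)\hat g_t$.
\EndFor
\State \Return $x_N$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sc} is Nesterov's iteration \cite{Nes04} with $\alpha$ at half its classical value. Following the separation of search and momentum scales in \cite{ZLHG26}, we keep part of the gradient-step decrease to absorb errors. Here it pays for the occasions on which the test accepts an inaccurate span. Let $\E_t$ denote expectation given the history before iteration $t$, and define
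\[
\Phi_t=\phi(x_t)-\phi^\star+\frac\mu2\|z_t-x^\star\|^2 .
\]

\begin{lemma}[One-step recursion]\label{lem:lyap}
In case \textnormal{(sc)}, if FO has profile at most $b$ and $b(r/8)<\infty$, then
\[
\E_t\Phi_{t+1}\le(1-\alpha/2)\Phi_t+8\sqrt\kappa\,r^2/L .
\]
\end{lemma}

\begin{proof}
Omit the index $t$. Write $g=\nabla\phi(y)$, $\xi=\hat g-g$, and $u=(1-\alpha)z+\alpha y$. Smoothness gives
\begin{equation}\label{eq:descent}
\phi(y-\hat g/L)\le\phi(y)-\frac{\|g\|^2-\|\xi\|^2}{2L}.
\end{equation}
Since $\alpha^2/(2\mu)=1/(8L)$, convexity of the squared norm gives
\[
\frac\mu2\|z_{t+1}-x^\star\|^2\le(1-\alpha)\frac\mu2\|z-x^\star\|^2+\frac{\alpha\mu}2\|y-x^\star\|^2
-\alpha\ip{\hat g}{u-x^\star}+\frac{\|g\|^2+\|\xi\|^2}{4L}.
\]
The definition of $y$ implies $\alpha(u-x^\star)=(1-\alpha)(y-x)+\alpha(y-x^\star)$. By strong convexity,
\[
-\alpha\ip g{u-x^\star}\le(1-\alpha)\phi(x)+\alpha\phi^\star-\phi(y)-\frac{\alpha\mu}2\|y-x^\star\|^2 .
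\]
Combining the three inequalities yields
\[
\Phi_{t+1}\le(1-\alpha)\Phi_t-\frac{\|g\|^2}{4L}+\frac{3\|\xi\|^2}{4L}-\alpha\ip\xi{u-x^\star}.
\]
The point $u$ is a convex combination of $x$ and $z$, so $\|u-x^\star\|\le\sqrt{2\Phi_t/\mu}$. By Lemma~\ref{lem:est} and Young's inequality, the last term has conditional mean at most $\alpha\Phi_t/2+\alpha\bar r^2/\mu$. The same lemma gives $\E_t\|\xi\|^2\le9\sqrt\kappa\,\bar r^2$. As $\alpha/\mu=\sqrt\kappa/(2L)$,
\[
\E_t\Phi_{t+1}\le(1-\alpha/2)\Phi_t-\frac{\|g\|^2}{4L}+\frac{8\sqrt\kappa}L\bigl(r^2+\delta\|g\|^2\bigr).
\]
The choice of $\delta$ cancels the terms in $\|g\|^2$.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

We use two elementary facts. For integers $k\ge0$ and reals $a,H\ge1$,
\begin{equation}\label{eq:basic}
\Prob\{\tau_\nu(r)\le k\}\le\frac k{b_\nu(r)},\qquad S_b(r,aH)\le2a\,S_b(r,H).
\end{equation}
For the first, split the samples into independent groups of size $k$. Then $\tau_\nu(r)$ is at most $k$ times the index of the first group that succeeds alone. For the second, if $\lfloor H\rfloor<T\le aH$, then $Tb(r\sqrt T)\le2a\lfloor H\rfloor\,b(r\sqrt{\lfloor H\rfloor})$.

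\subsection{A common lower bound}\label{sec:common}

Fix an integer $T\ge1$ and $\zeta\in(0,1]$. For integers $D\ge d$, decompose $\R^n=\R^m\oplus(\R^D)^T$ into blocks numbered $0,\dots,T$. Let $Z_0:\R^m\to\R^n$ be the embedding of block $0$. For $1\le j\le T$, let $Z_j:\R^d\to\R^n$ be an isometry into block $j$, and let $v_j\in\R^d$ be a unit vector. Write $x^{(j)}=Z_j^\top x$.

\begin{definition}[Gated families]\label{def:gated}
\emph{Gate $j$ is open} at $x$ if $\ip{v_j}{x^{(j)}}>\|x^{(j)}\|/2$, and is \emph{closed} otherwise. The point $x$ is \emph{$j$-shallow} if gates $j,\dots,T$ are closed and $\|x^{(i)}\|\le\zeta\|x\|$ for all $i>j$. It is \emph{shallow} if it is $j$-shallow for some $j\le T$.

A jointly measurable family $\phi=\phi_{Z,v}$ of $C^1$ functions is \emph{gated with slope $\sigma>0$} if, at every $j$-shallow point,
\begin{equation}\label{eq:gated}
\phi(x)=A_j,\qquad\nabla\phi(x)=B_j+\theta_j\,\sigma Z_jv_j .
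\end{equation}
Here $A_j\in\R$, $B_j\in\R^n$, and $\theta_j\in[-1,1]$ are fixed measurable functions of
\[
\bigl(x;\ Z_1,\dots,Z_j;\ v_1,\dots,v_{j-1};\ \ip{v_j}{x^{(j)}}\bigr).
\]
\end{definition}

Opening a gate requires a vector within $60^\circ$ of a hidden direction. This is a condition on angles, so a long step along a poor approximation does not satisfy it.

\begin{theorem}[Lower bound for a prescribed law]\label{thm:common}
Let $\nu$ be any law on $\R^m$, and let $M\ge1$ and $Q\ge0$ be integers with $Q\le T\,b_\nu(4\sigma)/16$. Consider a gated family with slope $\sigma$, where $d=m+1+420MT$ and $D\ge d^2/\zeta^2$. Suppose a randomized algorithm queries at most $M$ points including its output, receives the exact function value at each of them, and makes at most $Q$ FO calls. Then, for some member of the family and some FO with error law $\nu$, its output is shallow with probability at least $7/10$.
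\end{theorem}

\begin{proof}
We draw the instance at random and prove the bound on average. We may then assume that the algorithm is deterministic. Its output is treated as a final value query.

\smallskip\noindent\emph{Step 1: The oracle.}
Draw the isometries $Z_j$ independently and uniformly. Independently, draw uniform isometries $W_j=[v_j\ V_j]:\R\oplus\R^m\to\R^d$. At a shallow point $x$, let $j$ be the least index for which $x$ is $j$-shallow, and set
\[
U(x)=\theta_jZ_jV_j+\sqrt{1-\theta_j^2}\,Z_0 .
\]
The two ranges are orthogonal, so $U(x)$ is an isometry. At all other points, set $U(x)=-Z_1V_1$. This oracle has error law $\nu$. By \eqref{eq:gated}, its answer at a shallow point is
\begin{equation}\label{eq:answer}
B_j+\theta_jZ_jW_j(\sigma,e)+\sqrt{1-\theta_j^2}\,Z_0e .
\end{equation}
The algorithm can influence $\theta_j$, but doing so rescales the hidden direction and the error that hides it by the same factor.

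\smallskip\noindent\emph{Step 2: A simulation in stages.}
Draw independent errors $e_{j,l}\sim\nu$ for $j\le T$ and $l\ge1$. The simulation starts in stage $1$. To process a query $x$ in stage $j$, it first evaluates $\ip{v_j}{x^{(j)}}$. If gate $j$ is open, it moves to stage $j+1$ and processes the same query again. It stops on leaving stage $T$.

If gate $j$ is closed, the simulation answers as though $x$ were $j$-shallow. That is, it finds the least $j'\le j$ such that gates $j',\dots,j$ are closed and $\|x^{(i)}\|\le\zeta\|x\|$ for $j'<i\le j$. It returns $A_{j'}$ and, for an FO call, \eqref{eq:answer} with index $j'$. The $l$th FO answer given in stage $j$ uses $e=e_{j,l}$.

Call it a \emph{mismatch} if, for some $i$, a query issued before stage $i$ has gate $i$ open or has $\|x^{(i)}\|>\zeta\|x\|$. Queries issued before stage $i$ are independent of $(Z_i,W_i)$. For a fixed $x$,
\[
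\E\bigl[\ip{v_i}{x^{(i)}}^2\mid Z_i\bigr]=\|x^{(i)}\|^2/d,\qquad \E\|x^{(i)}\|^2\le(d/D)\|x\|^2 .
\]
By Markov's inequality and a union bound, a mismatch has probability at most $5MT/d$.

Without a mismatch, every query answered in stage $j$ is $j$-shallow, so the simulated answer is the true one. Each error is selected before its value is read, so the errors used are independent draws from $\nu$. We can therefore couple the true run with the simulation until a mismatch occurs or the simulation stops. Without a mismatch, the true output is shallow unless the simulation leaves stage $T$.

\smallskip\noindent\emph{Step 3: The cost of one stage.}
Put $k=\lfloor2Q/T\rfloor$, and let
\[
E_j=\bigl\{\dist(0,\aff\{e_{j,1},\dots,e_{j,k}\})>4\sigma\bigr\}.
\]
For $k=0$, this is the sure event. We claim that
\begin{equation}\label{eq:stage}
\Prob\{E_j\text{ holds and stage $j$ is left after at most $k$ FO answers in that stage}\}\le\frac{16M}{d-m-1}.
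\end{equation}
Condition on all random data with index below $j$, on $Z_j$, and on $e_{j,l}$ and $W_j(\sigma,e_{j,l})$ for $l\le k$. Assume $E_j$ holds, and let $F=\spn\{(\sigma,e_{j,l}):l\le k\}$. An element of $F$ has the form $(\sigma\sum_lc_l,\sum_lc_le_{j,l})$, and
\[
\Bigl\|\sum_lc_le_{j,l}\Bigr\|\ge4\sigma\Bigl|\sum_lc_l\Bigr| .
\]
Hence the projection of $(1,0)$ onto $F$ has norm $\chi\le1/4$. By rotational invariance,
\[
v_j=W_j(1,0)=\bar v+\sqrt{1-\chi^2}\,u,
\]
where $\bar v$ is fixed by the conditioning, $\|\bar v\|=\chi$, and $u$ is uniform on the unit sphere of $(W_jF)^\perp$. This space has dimension $d'\ge d-m-1$.

Until stage $j$ needs its $(k+1)$st error, it depends on $u$ only through at most $M$ adaptively chosen measurements $\ip u{x^{(j)}}$. Project the measured vectors onto $(W_jF)^\perp$, orthonormalize them in order, and pad the list to length $M$. After each measurement, the remaining component of $u$ is uniform on a sphere in the orthogonal complement. Thus the $M$ results have the law of the first $M$ coordinates of a uniform unit vector. If $P$ projects onto the measured span, then $\E\|Pu\|^2=M/d'$. Opening gate $j$ requires $\ip u{x^{(j)}}>\|x^{(j)}\|/4$, and hence $\|Pu\|>1/4$. Markov's inequality proves \eqref{eq:stage}.

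\smallskip\noindent\emph{Step 4: Counting.}
Since $k\le b_\nu(4\sigma)/8$, \eqref{eq:basic} gives $\Prob(E_j^c)\le1/8$. With probability at least $3/4$, more than $T/2$ of the events $E_j$ hold. If, in addition, none of the events in \eqref{eq:stage} occurs, leaving stage $T$ requires more than $(k+1)T/2>Q$ FO calls. The output is therefore not shallow with probability at most
\[
\frac14+\frac{5MT}d+\frac{16MT}{d-m-1}\le\frac3{10}.\qedhere
\]
\end{proof}

A ZO call can be answered with two exact values. Consequently, if a function class contains, for all $D\ge d$, a gated family with no shallow $\eps$-solution, its complexity is at least $T\,b_\nu(4\sigma)/16$. This includes the case $b_\nu(4\sigma)=\infty$. The bound applies to FO calls alone, for any finite budget of function values fixed independently of the dimension.

\subsection{Strongly Convex Objectives}

\begin{theorem}[Strongly convex complexity]\label{thm:sc}
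Let $0<\mu\le L$ and $0<\eps\le\Delta/6$. Under Assumptions~\ref{ass:class}\textnormal{(sc)}, \ref{ass:fo}, and~\ref{ass:zo}, every law $\nu$ satisfies
\[
\frac1{480}\,S_\nu\bigl(24\sqrt{\mu\eps},\sqrt\kappa\bigr)\ \le\ \mathcal N_{\rm sc}(\nu)\ \le\
C\ln\frac\Delta\eps\,\ln^2(2\kappa)\ S_\nu\Bigl(\frac{\sqrt{\mu\eps}}{160},\sqrt\kappa\Bigr).
\]
For any FO with profile at most $b$, the right-hand side with $S_b$ in place of $S_\nu$ bounds the expected number of calls made by Algorithm~\ref{alg:sc}. Whenever this bound is finite, the algorithm returns an $\eps$-solution with probability at least $5/6$. \inapp
\end{theorem}

\begin{remark}[Reading the formula]
The term indexed by $T$ in \eqref{eq:S} is the cost of finding $T$ directions in succession, each visible at gradient scale $\sqrt{\mu\eps T}$. Exact gradients have $b_\nu\equiv1$ and give $\sqrt\kappa$. Centered errors with $\E\|e\|^2\le s^2$ have $b_\nu(r)\le C(1+s^2/r^2)$ by averaging, which gives the classical order $\sqrt\kappa+s^2/(\mu\eps)$ \cite{GL12}.

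The proof obtains the term $T=1$ with an isometry $U$ that does not depend on the query point. For bounded $\kappa$, the characterization therefore also holds for additive, identically distributed errors of unknown orientation.
\end{remark}

\subsection{General Convex Objectives}

In case (cvx), \Span{} applies Algorithm~\ref{alg:sc} to $\phi+\frac\mu2\|\cdot\|^2$ with $\mu=\eps/R^2$, smoothness constant $L+\mu$, initial gap bound $LR^2/2$, and target $\eps/2$. The regularizer is added exactly to the outputs of both oracles.

\begin{theorem}[General convex complexity]\label{thm:cvx}
Let $0<\eps\le LR^2/12$ and $H=\sqrt{LR^2/\eps}$. Under Assumptions~\ref{ass:class}\textnormal{(cvx)}, \ref{ass:fo}, and~\ref{ass:zo}, every law $\nu$ satisfies
\[
c\,S_\nu\Bigl(\frac{84\eps}R,H\Bigr)\ \le\ \mathcal N_{\rm cvx}(\nu)\ \le\ C\ln^3(H)\,S_\nu\Bigl(\frac\eps{230R},H\Bigr).
\]
The upper bound is attained by \Span{} in the sense of Theorem~\ref{thm:sc}. \inapp
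\end{theorem}

\begin{remark}[Classes of oracles]
Suppose the error at each point is an isometric image of some law in a family $\mathcal V$. The bounds of this section then hold with the profile $\sup_{\nu\in\mathcal V}b_\nu$. The upper bounds already allow the law to vary, and the lower bounds apply to each member of $\mathcal V$.

For example, the stochastic oracle of \cite{ZLHG26} has mean error norm at most $\epsilon_{\rm g}$. By Markov's inequality, its profile is at most $2$ for $r\ge2\epsilon_{\rm g}$. Thus \Span{} is accelerated, up to logarithms, for $\eps\ge C\epsilon_{\rm g}^2/\mu$ in case (sc) and for $\eps\ge C\epsilon_{\rm g}R$ in case (cvx). No bound on the trajectory is assumed. A point mass of norm $\epsilon_{\rm g}$ shows that these thresholds have the right order for the whole class. Individual laws can be much easier, as Section~\ref{sec:examples} shows.
\end{remark}

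\subsection{Nonconvex Objectives}

In case (nc), \Span{} omits momentum. It performs $N=\lceil48L\Delta/\eps^2\rceil$ steps
\[
x_{t+1}=x_t-\textsc{Estimate}(x_t,\eps/5,0,1/2)/L
\]
and returns a uniformly random member of $x_0,\dots,x_{N-1}$.

\begin{theorem}[Nonconvex complexity]\label{thm:nc}
Let $0<\eps\le c\sqrt{L\Delta}$. Under Assumptions~\ref{ass:class}\textnormal{(nc)}, \ref{ass:fo}, and~\ref{ass:zo}, every law $\nu$ satisfies
\[
c\,\frac{L\Delta}{\eps^2}\,b_\nu(C\eps)\ \le\ \mathcal N_{\rm nc}(\nu)\ \le\ C\,\frac{L\Delta}{\eps^2}\,b_\nu(\eps/40).
\]
The upper bound is attained by \Span{} in the sense of Theorem~\ref{thm:sc}. \inapp
\end{theorem}

\section{Examples of error geometry}\label{sec:examples}

The preceding theorems reduce oracle complexity to a question about random affine hulls. We now answer that question for several laws.

\subsection{Errors with the same norm}

\begin{proposition}\label{prop:four}
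Let $f_1,\dots,f_m$ be the standard basis of $\R^m$, and let $0<r<s/\sqrt m$. The four laws in Table~\ref{tab:four}, all of which have $\|e\|=s$ almost surely, have the profiles listed there. \inapp
\end{proposition}

\begin{table}[ht]
\centering
\caption{Four laws with the same error norm. The last column follows from Theorem~\ref{thm:sc} when $24\kappa^{1/4}\sqrt{\mu\eps}<s/\sqrt m$, and omits its logarithmic factors.}\label{tab:four}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
Law of $e$ & $b_\nu(r)$ & $\mathcal N_{\rm sc}(\nu)$\\
\midrule
Point mass at $sf_1$ & $\infty$ & $\infty$\\
Uniform on $\{\pm sf_1\}$ & $3$ & $\sqrt\kappa$\\
Uniform on $\{\pm sf_1,\dots,\pm sf_m\}$ & $\Theta(\sqrt m)$ & $\sqrt{m\kappa}$\\
Uniform on the sphere of radius $s$ & $\Theta(m)$ & $m\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{table}

The last two laws both have mean zero and covariance $s^2I/m$. The norm distribution, the bias, and the full covariance matrix together therefore do not determine the complexity.

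\subsection{Bias and the accuracy floor}

\begin{proposition}[The floor]\label{prop:floor}
Let $r_\nu=\dist(0,\aff\supp\nu)$. For $r>0$, one has $b_\nu(r)<\infty$ if and only if $r\ge r_\nu$.
\end{proposition}

\begin{proof}
The samples lie in $\supp\nu$ almost surely, so $\tau_\nu(r)=\infty$ for $r<r_\nu$. Conversely, choose affinely independent support points that span $\aff\supp\nu$. Samples sufficiently close to these points span the same affine space. This event has positive probability, and \eqref{eq:basic} applies.
\end{proof}

Within the ranges of $\eps$ in our theorems, the dimension-free accuracy floors for the three classes thus have orders $r_\nu^2/\mu$, $r_\nu R$, and $r_\nu$. Only the part of the bias in directions where the error never fluctuates is irreducible. For Gaussian errors, the cost of removing the rest is explicit.

\begin{proposition}[Gaussian errors]\label{prop:gauss}
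Let $\nu=N(\beta,\Sigma)$, where $\Sigma$ may be singular. For $\lambda>0$, define
\[
d_\lambda=\tr\Sigma(\Sigma+\lambda I)^{-1},\qquad
r_\lambda^2=\lambda\bigl(1+\beta^\top(\Sigma+\lambda I)^{-1}\beta\bigr).
\]
Then $b_\nu(3r_\lambda)\le10(1+d_\lambda)$ and $b_\nu(r_\lambda/4)\ge c(1+d_\lambda)$. \inapp
\end{proposition}

As $\lambda$ ranges over $(0,\infty)$, the radius $r_\lambda$ takes every value above the floor $r_\nu$.

For example, let $\Sigma$ have eigenvalues $i^{-a}$ with $a>1$, and suppose $\beta^\top\Sigma^{-1}\beta\le1$. If $m$ is large enough in terms of $r$, then $b_\nu(r)$ has order $1+r^{-2/a}$, with constants depending on $a$. For sufficiently large $m$, the three complexities are, up to logarithms,
\[
\sqrt\kappa+\kappa^{\frac{a-1}{2a}}(\mu\eps)^{-1/a},\qquad
\eps^{-\frac12-\frac3{2a}}\quad(L=R=1),\qquad
\eps^{-2-\frac2a}\quad(L=\Delta=1).
\]
Each exponent of $1/\eps$ is smaller than the corresponding worst-case exponent $1$, $2$, or $4$ for unbiased errors of bounded variance.

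Function values are indispensable here when $\beta\ne0$. The objectives $\frac\mu2\|x\|^2\mp\ip\beta x$, with $U=\pm I$, generate identically distributed FO outputs. They have no common $\eps$-solution for $\eps<\|\beta\|^2/(2\mu)$, so no method using FO alone reaches that accuracy with probability $2/3$ on both.

\subsection{Heavy tails}

\begin{proposition}[Symmetric errors]\label{prop:sym}
Suppose $e$ and $-e$ have the same law $\nu$. For every subspace $V\subseteq\R^m$ and all $r,s>0$,
\[
b_\nu(r)\le\frac{32\,(1+\dim V+s^2/r^2)}{\nu\{e:\dist(e,V)\le s\}} .
\]
\inapp
\end{proposition}

The error need not have a mean, and its component in $V$ is unrestricted. \Span{} benefits from the best pair $(V,s)$ without being given either.

\section{Related work}

\paragraph{Adaptive search and inexact oracles.}
Probabilistic line and step search are analyzed in \cite{CS18,JSX24}, and \cite{BCS26} surveys the associated oracle models. The accelerated search of \cite{ZLHG26} and its experiment on error direction prompted the present work. That method adapts to $L$ and takes error bounds as inputs. Ours takes $L$ as an input and adapts to the error law. Accelerated methods with noisy or biased gradients are studied in \cite{Lan12,GL12,DG16}, and Lemma~\ref{lem:lyap} is a variant of those analyses. The benefit of isotropic noise in dimension-dependent bounds is studied in \cite{MOSZ25}.

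\paragraph{Projection and multilevel estimation.}
Combining surrogate gradients with finite differences is an established idea in zeroth-order optimization \cite{MMTCS19,MMGS19,CWZ21}. In particular, \cite{MMGS19} projects the gradient onto a subspace containing surrogate directions. Testing a growing subspace with Gaussian probes follows the adaptive range finder of \cite{HMT11}. Randomized multilevel estimation \cite{RG15} is applied to biased gradients in \cite{HWCH24,PJ26}. Paing and Jacot \cite{PJ26} also combine it with acceleration, for a given hierarchy of approximations with power-law cost. Their lower bound is the cost of one sufficiently accurate evaluation, which corresponds to the term $T=1$ in \eqref{eq:S}. In our setting, the hierarchy is built from the samples, its cost is arbitrary and unknown, and every term of \eqref{eq:S} is shown to be necessary.

\paragraph{Lower bounds.}
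Chains of hidden directions go back to \cite{NY83}, and random rotations extend such constructions to randomized algorithms \cite{WS16,CDHS20}. Our nonconvex objective adapts the chain of \cite{CDHS20}. The norm terms in our convex objective serve a purpose similar to the wall function of \cite{BJLLS19}. Lower bounds for stochastic or biased gradients, such as \cite{ACDFSW23,SB26}, select a difficult oracle from a class defined by variance or bias bounds. Theorem~\ref{thm:common} instead applies to any prescribed law. We are not aware of an earlier characterization that covers every law.

\paragraph{Random interpolation.}
An affine hull has distance at least $r$ from the origin exactly when a linear functional of norm at most $1/r$ equals one on all the samples. This links the profile to large-margin learning \cite{SST13} and minimum-norm interpolation \cite{BLLT20}. The proof of Proposition~\ref{prop:gauss} uses the spectral splitting familiar from that work.

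\section{Conclusion}

With accurate function values and errors of varying orientation, the dimension-free cost of smooth optimization is governed by how quickly sampled errors can be cancelled by an affine combination. This holds for each error law, and one method is near-optimal for all of them. For adaptive search, it suggests retaining rejected gradients, since their span can be accurate when none of them is.

Three questions remain. The convex bounds leave logarithmic gaps. Our lower bounds for $T>1$ let the orientation change with the query point, and a fixed orientation may permit further savings. Finally, an irreducible error in the function values limits how much of a span can be used, so it calls for a different profile.

\appendix
\section{Proofs}

\subsection{Auxiliary results}

\paragraph{The gradient estimator.}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:test}}]
Let $P_k$ project onto $\spn\{G_1,\dots,G_k\}$, and put $d_k=\|g-p_k\|$. The finite-difference tolerances give $\|p_k-P_kg\|^2\le\sum_i\eta^2/(4i^2)\le\eta^2$. By orthogonality,
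\begin{equation}\label{eq:dk}
d_k^2\le\|g-P_kg\|^2+\eta^2\le\|g\|^2+\eta^2 .
\end{equation}
Define $\bar s_k\ge0$ by $\bar s_k^2=(\ell+k)^{-1}\sum_{i\le\ell+k}\ip{g-p_k}{w_i}^2$. The triangle inequality gives $|s_k-\bar s_k|\le\eta$.

The probes are independent of $p_k$. Given $p_k$, the variable $\bar s_k^2$ is therefore $d_k^2/(\ell+k)$ times a chi-square variable with $\ell+k$ degrees of freedom. Let $\mathcal B_k=\{\bar s_k\notin[d_k/2,2d_k]\}$. The Chernoff bound $(te^{1-t})^{(\ell+k)/2}$, at $t=1/4$ and $t=4$, gives $\Prob(\mathcal B_k)\le2e^{-0.3(\ell+k)}$. Hence
\[
\sum_{k\ge1}\Prob(\mathcal B_k)\le6e^{-0.3\ell}\le\delta .
\]

Let $\tau$ be the first $k$ with $\dist(g,\aff\{G_1,\dots,G_k\})\le\rho/8$, so that $\E\tau\le b(\rho/8)$. If $\tau\le k$ and $\mathcal B_k$ fails, then $s_k\le2(\rho/8+\eta)+\eta\le2\rho/5$. Thus $\Prob\{k(\rho)>k\}\le\Prob\{\tau>k\}+\Prob(\mathcal B_k)$ for $k\ge1$. Summing gives $\E k(\rho)\le\E\tau+\delta\le2b(\rho/8)$.

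If no $\mathcal B_k$ occurs, then $d_{k(\rho)}\le2(2\rho/5+\eta)\le\rho$. Otherwise, \eqref{eq:dk} gives $d_{k(\rho)}^2\le\rho^2+\|g\|^2$. Taking expectations proves the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:est}}]
Define $h_j=p_{k(\rho_j)}$ for all $j\le K$. Lemma~\ref{lem:test} gives $\E\|h_j-g\|^2\le4^{K-j}\bar r^2$. By Minkowski's inequality, $\E\|h_j-h_{j-1}\|^2\le9\cdot4^{K-j}\bar r^2$. Moreover,
\[
\hat g-h_K=\sum_{j=1}^K\bigl(4^j\mathbf 1\{J\ge j\}-1\bigr)(h_j-h_{j-1}).
\]
Each coefficient is independent of $(h_0,\dots,h_K)$ and has mean zero and variance $4^j-1$. Hence $\E\hat g=\E h_K$, which proves the bias bound.

The indices $k(\rho_j)$ are nondecreasing in $j$. The increments $h_j-h_{j-1}$ thus involve disjoint sets of the vectors $q_i$, and are orthogonal. Therefore
\[
\E\|\hat g-g\|^2=\E\|h_K-g\|^2+\sum_{j=1}^K(4^j-1)\E\|h_j-h_{j-1}\|^2\le(1+9K4^K)\bar r^2 .
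\]
Finally, the expected number of calls is at most
\[
\ell+3\E k(\rho_J)\le\ell+6\sum_{j=0}^K4^{-j}\,b(2^{K-j}r/8).
\]
Taking $T=4^{K-j}$ in \eqref{eq:S} bounds each summand by $4^{-K}S_b(r/8,4^K)$.
\end{proof}

\paragraph{The hard objectives.}
Shallowness is invariant under positive scaling of $x$. If $F$ is gated with slope $\sigma$ and $A,h>0$, then $AF(\cdot/h)$ is gated with slope $A\sigma/h$.

\begin{lemma}[A strongly convex gated family]\label{lem:hardsc}
For every $T\ge1$, there is $\zeta\in(0,1]$ such that the following holds for all $D\ge d$ and $\mu,\eps>0$. There is a gated family with slope $6\sqrt{\mu\eps T}$ whose members are $\mu$-strongly convex, are $225\mu T^2$-smooth, and satisfy $\phi(0)-\phi^\star\le6\eps$. At every shallow point, $\phi(x)-\phi^\star>\eps$.
\end{lemma}

\begin{proof}
Put $R_0=15T^{3/2}$, $\zeta=1/(6R_0)$, and $\lambda=1/(18T^2)$. Define
\[
\psi_0(x)=\sqrt{1+\|x\|^2}-R_0,\qquad
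\psi_j(x)=\sqrt{1+\|x^{(j)}\|^2}-2\ip{v_j}{x^{(j)}}-3j\quad(1\le j\le T).
\]
With $p$ ranging over the probability simplex in $\R^{T+1}$, let
\[
F_0(x)=\max_p\Bigl\{\sum_{j=0}^Tp_j\psi_j(x)-\frac12\|p\|^2\Bigr\},\qquad F(x)=F_0(x)+\frac\lambda2\|x\|^2 .
\]
Then $\max_j\psi_j-\frac12\le F_0\le\max_j\psi_j$.

\smallskip\noindent\emph{Step 1: Convexity and smoothness.}
The function $F_0$ is a maximum of convex functions. Its maximizer $p(x)$ is the projection of $\psi(x)$ onto the simplex, and $\nabla F_0=\sum_jp_j\nabla\psi_j$. Each $\nabla\psi_j$ is $1$-Lipschitz. For $j\ge1$, these gradients are mutually orthogonal and have norm at most $3$, while $\|\nabla\psi_0\|\le1$. The Jacobian of $\psi$ thus has norm at most $\sqrt{10}$, and $p$ is $\sqrt{10}$-Lipschitz. It follows that $\nabla F_0$ is $11$-Lipschitz. Hence $F$ is $\lambda$-strongly convex and $(11+\lambda)$-smooth, and $11+\lambda\le225T^2\lambda$.

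\smallskip\noindent\emph{Step 2: The gates.}
The projection has the form $p_i=\max\{\psi_i-t,0\}$ with $t\ge\max_l\psi_l-1$. Thus $p_i=0$ whenever $\psi_i\le\max_l\psi_l-1$.

Let $x$ be $j$-shallow and $i>j$. Since gate $j$ is closed, $\psi_j(x)>-3j$. Also $\psi_i(x)\le1+3\zeta\|x\|-3(j+1)$. If $\|x\|\le2R_0$, this gives $\psi_i\le-3j-1<\psi_j-1$. If $\|x\|>2R_0$, then $\psi_0\ge\|x\|/2\ge3\zeta\|x\|$, so $\psi_i\le\psi_0-1$. In both cases $p_i=0$.

The value and maximizer can therefore be computed from $\psi_0,\dots,\psi_j$ alone. Apart from its dependence through $\ip{v_j}{x^{(j)}}$, the gradient involves $v_j$ only in the term $-2p_jZ_jv_j$. So $F$ is gated with slope $2$ and $\theta_j=-p_j$.

\smallskip\noindent\emph{Step 3: Objective gaps.}
At every shallow point, $F>-3T-\frac12$. At $\bar x=6T\sum_jZ_jv_j$, all the $\psi_j$, including $\psi_0$, are at most $-6T-2$, and $\frac\lambda2\|\bar x\|^2=T$. Hence $F(\bar x)\le-5T-2$, and every shallow point has gap greater than $2T$.

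For the initial gap, take $p$ uniform on $\{1,\dots,T\}$ and use $\psi_j\ge-\|x^{(j)}\|-3T$. This gives
\[
F(x)\ge-\frac{\|x\|}{\sqrt T}-3T-\frac12+\frac\lambda2\|x\|^2\ge-12T-\frac12 .
\]
Since $F(0)\le-2$, the initial gap is at most $12T$.

\smallskip\noindent\emph{Step 4: Scaling.}
Set $\phi(x)=\frac\eps{2T}F(x/h)$ with $h^2=\eps/(36\mu T^3)$. The strong-convexity modulus becomes $\eps\lambda/(2Th^2)=\mu$, and the slope becomes $\eps/(Th)=6\sqrt{\mu\eps T}$. The remaining claims follow from Steps 1 and 3.
\end{proof}

\begin{lemma}[A nonconvex gated family]\label{lem:hardnc}
There are absolute constants $L_0,c_0>0$ with the following property. For $\zeta=1$, every $T\ge1$, and all $D\ge d$, there is a gated family with slope $1$ whose members $F$ are $L_0$-smooth and satisfy $F(0)-\inf F\le2T$. At every shallow point, $\|\nabla F\|\ge c_0/2$.
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing $\Psi$ that vanishes on $(-\infty,1/2]$ and equals one on $[3/4,\infty)$. Put $A=1+2\sup\Psi'$ and $c_0=1/(40A)$. Let
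\[
\varrho_j=\sqrt{1+\|x^{(j)}\|^2},\qquad u_j=\ip{v_j}{x^{(j)}}/\varrho_j\in(-1,1),\qquad u_0=1,
\]
and define
\[
F(x)=-\sum_{j=1}^T\Psi(u_{j-1})(1+u_j)+\frac{c_0}2\|x\|^2 .
\]
Then $F(0)=-1$ and $F\ge-2T$.

The functions $u_j$ depend on orthogonal blocks, and their first two derivatives are bounded by absolute constants. As a function of $u\in[-1,1]^T$, the sum has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The chain rule therefore bounds $\|\nabla^2F\|$ by an absolute constant $L_0$.

At a $j$-shallow point, $u_i<1/2$ for all $i\ge j$. The summands with index above $j$ then vanish in a neighborhood of the point. Apart from its dependence through $u_j$, the gradient involves $v_j$ only in the term $-\Psi(u_{j-1})Z_jv_j/\varrho_j$. The family is thus gated with slope $1$.

Now let $x$ be shallow. Since $u_T<1/2$, there is a first index $i\ge1$ with $u_i<3/4$. Write $u,\varrho,v,z$ for $u_i,\varrho_i,v_i,x^{(i)}$. Then
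\[
w:=Z_i^\top\nabla F(x)=-a\Bigl(\frac v\varrho-\frac{uz}{\varrho^2}\Bigr)+c_0z,
\qquad a=1+\Psi'(u)(1+u_{i+1})\in[1,A],
\]
where the second term of $a$ is omitted if $i=T$. Consequently,
\[
\ip wv=-\frac{a(1-u^2)}\varrho+c_0u\varrho,\qquad
\ip wz=-\frac{au}{\varrho^2}+c_0(\varrho^2-1).
\]
There are three cases.
\begin{itemize}[leftmargin=0.6cm]
\item If $u\le-3/4$, then $\ip wv\le-3c_0/4$.
\item If $|u|<3/4$ and $c_0\varrho^2\le1/4$, then $\ip wv\le(-\frac7{16}+\frac3{16})/\varrho\le-\sqrt{c_0}/2$.
\item If $c_0\varrho^2>1/4$, then $\ip wz\ge c_0\varrho^2-5Ac_0\ge c_0\varrho^2/2$, while $\|z\|\le\varrho$.
\end{itemize}
In each case $\|\nabla F(x)\|\ge\|w\|\ge c_0/2$.
\end{proof}

\subsection{Complexity results}

Each upper bound below gives success probability at least $5/6$ and a bound on the expected number of calls. Stopping the method at six times that bound loses probability at most $1/6$, which yields the bound on the minimax complexity. We may assume that the upper bound is finite.

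\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sc}}]
\emph{Upper bound.}
Strong convexity gives $\Phi_0\le2\Delta$. Iterating Lemma~\ref{lem:lyap},
\[
\E\Phi_N\le2\Delta e^{-N/(4\sqrt\kappa)}+\frac{32r^2}\mu\le\frac\eps{12}+\frac{32\eps}{400}\le\frac\eps6 .
\]
By Markov's inequality, $x_N$ is an $\eps$-solution with probability at least $5/6$.

Maximality of $K$ gives $4^{-K}<4(K+2)/\sqrt\kappa$. By Lemma~\ref{lem:est}, the expected number of calls is at most
\[
N\Bigl(\ell+\frac{24(K+1)(K+2)}{\sqrt\kappa}\,S_b(r/8,\sqrt\kappa)\Bigr).
\]
Here $K$ and $\ell$ are $O(\ln(2\kappa))$, and $N=O(\sqrt\kappa\ln(\Delta/\eps))$. Since $S_b(r/8,\sqrt\kappa)\ge\sqrt\kappa/2$, this is the stated bound.

\smallskip\noindent\emph{Lower bound.}
Suppose first that $\kappa\ge225$. For every integer $1\le T\le\sqrt\kappa/15$, the family of Lemma~\ref{lem:hardsc} belongs to the class and has no shallow $\eps$-solution. Theorem~\ref{thm:common} and \eqref{eq:basic} give
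\[
\mathcal N_{\rm sc}(\nu)\ge\frac1{16}S_\nu\bigl(24\sqrt{\mu\eps},\sqrt\kappa/15\bigr)\ge\frac1{480}S_\nu\bigl(24\sqrt{\mu\eps},\sqrt\kappa\bigr).
\]

For any $\kappa\ge1$, take $T=1$, $\sigma=2\sqrt{\mu\eps}$, and $\phi(x)=\frac\mu2\|x\|^2-\sigma\ip{v_1}{x^{(1)}}$. This family is gated with slope $\sigma$ and $\theta_1=-1$. The isometry in the proof of Theorem~\ref{thm:common} is then the constant $-Z_1V_1$. We have $\phi^\star=-2\eps$, while $\phi\ge-\sigma^2/(8\mu)=-\eps/2$ at shallow points. Hence $\mathcal N_{\rm sc}(\nu)\ge b_\nu(8\sqrt{\mu\eps})/16$. For $\kappa<225$, this suffices because $S_\nu(24\sqrt{\mu\eps},\sqrt\kappa)\le15\,b_\nu(8\sqrt{\mu\eps})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cvx}}]
Let $\phi_\mu=\phi+\frac\mu2\|\cdot\|^2$ with $\mu=\eps/R^2$. Adding the regularizer to the oracle outputs leaves their errors unchanged. Moreover,
\[
\phi_\mu(0)-\phi_\mu^\star\le\phi(0)-\phi^\star\le LR^2/2,\qquad
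\phi(x)-\phi^\star\le\phi_\mu(x)-\phi_\mu^\star+\eps/2 .
\]
Apply Theorem~\ref{thm:sc} with target $\eps/2$ and condition number $1+H^2\le4H^2$. The radius in that theorem is $\eps/(160\sqrt2R)\ge\eps/(230R)$. Together with \eqref{eq:basic}, this proves the upper bound.

For the lower bound, take instead $\mu=12\eps/R^2\le L$ and $\Delta=6\eps$. Every function in class (sc) then has $\|x^\star\|^2\le2\Delta/\mu=R^2$, so it belongs to class (cvx). We have $24\sqrt{\mu\eps}\le84\eps/R$ and $\sqrt\kappa=H/\sqrt{12}$. Theorem~\ref{thm:sc} and \eqref{eq:basic} complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nc}}]
With $K=0$, the estimator returns $p_{k(r)}$. Lemma~\ref{lem:test} gives $\E_t\|\hat g_t-g_t\|^2\le r^2+\|g_t\|^2/2$, where $g_t=\nabla\phi(x_t)$ and $r=\eps/5$. Inequality \eqref{eq:descent} uses only smoothness. Summing it over the iterations gives
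\[
\frac1N\sum_{t<N}\E\|g_t\|^2\le\frac{4L\Delta}N+2r^2\le\frac{\eps^2}6 .
\]
The output is therefore an $\eps$-solution with probability at least $5/6$. Since $\ell$ is an absolute constant, each iteration uses $O(b(\eps/40))$ calls in expectation.

For the lower bound, take $F$ from Lemma~\ref{lem:hardnc} and set
\[
\sigma=\frac{4\eps}{c_0},\qquad h=\frac{L_0\sigma}L,\qquad
T=\Bigl\lfloor\frac{L\Delta}{2L_0\sigma^2}\Bigr\rfloor,\qquad \phi(x)=\sigma hF(x/h).
\]
If the constant in the hypothesis is small enough, then $T\ge1$ and $T$ has order $L\Delta/\eps^2$. The function $\phi$ is $L$-smooth, and its initial gap is at most $2T\sigma h\le\Delta$. The family is gated with slope $\sigma$, and $\|\nabla\phi\|\ge2\eps$ at shallow points. Theorem~\ref{thm:common} gives $\mathcal N_{\rm nc}(\nu)\ge T\,b_\nu(16\eps/c_0)/16$.
\end{proof}

\subsection{Cancellation profiles}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:four}}]
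The affine hull of samples from the point mass has distance $s>r$ from the origin. For the second law, $\tau_\nu(r)$ is the time until both signs have appeared, which has mean $3$.

For the third law, the hull contains the origin once an antipodal pair appears. Before that time, the distinct samples are orthogonal, and their hull has distance at least $s/\sqrt m>r$. By the birthday estimate, the first antipodal pair appears after $\Theta(\sqrt m)$ samples in expectation.

For the sphere, we may assume $m\ge2$. Then $m+1$ samples affinely span $\R^m$ almost surely, so $b_\nu(r)\le m+1$. For the lower bound, we may assume that $m$ is large. Take $k=\lfloor m/16\rfloor$, and obtain the samples by normalizing the columns of an $m\times k$ standard Gaussian matrix. Its singular values lie in $[\sqrt m-\sqrt k-t,\sqrt m+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary~5.35]{Ver12}. For $t=\sqrt m/4$, this event implies $\|\sum_ia_ie_i\|\ge s\|a\|/3$ for all $a\in\R^k$. If $\sum_ia_i=1$, the right-hand side is at least $s/(3\sqrt k)>r$. Thus $\tau_\nu(r)>k$ with probability at least $1/2$.
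\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gauss}}]
Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Put $B=\lambda\beta^\top(\Sigma+\lambda I)^{-1}\beta$, so that $r_\lambda^2=\lambda+B$.

\smallskip\noindent\emph{Upper bound.}
Let $\mathcal I=\{i:\lambda_i>\lambda\}$, $h=|\mathcal I|$, and $\tilde\beta=(\beta_i/\sqrt{\lambda_i})_{i\in\mathcal I}$. Termwise comparison gives
\[
h\le2d_\lambda,\qquad\sum_{i\notin\mathcal I}\lambda_i\le2\lambda d_\lambda,\qquad
\sum_{i\notin\mathcal I}\beta_i^2\le2B,\qquad\|\tilde\beta\|^2\le2B/\lambda .
\]
Take $k=\lceil4d_\lambda\rceil+4$ samples. Let $X$ be the $h\times k$ standard Gaussian matrix of their centered, standardized coordinates in $\mathcal I$. Choose $a=\mathbf 1/k+a'$, where $a'\perp\mathbf 1$ has least norm subject to $Xa=-\tilde\beta$. If $h=0$, take $a'=0$. Then $\sum_la_l=1$, and the coordinates of $\sum_la_le_l$ in $\mathcal I$ vanish.

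The restriction $Y$ of $X$ to $\mathbf 1^\perp$ is an $h\times(k-1)$ standard Gaussian matrix independent of $X\mathbf 1$. The inverse Wishart identity $\E(YY^\top)^{-1}=I/(k-h-2)$, together with $k\ge2h+4$, gives
\[
\E\|a\|^2=\frac1k+\frac{\|\tilde\beta\|^2+h/k}{k-h-2}\le\frac{2(1+\|\tilde\beta\|^2)}k .
\]
The remaining coordinates of the samples are independent of $a$. Hence
\[
\E\Bigl\|\sum_la_le_l\Bigr\|^2\le2B+2\lambda d_\lambda\E\|a\|^2\le\lambda+4B\le4r_\lambda^2 .
\]
Therefore $\Prob\{\tau_\nu(3r_\lambda)\le k\}\ge5/9$. By \eqref{eq:basic}, $b_\nu(3r_\lambda)\le2k\le10(1+d_\lambda)$.

\smallskip\noindent\emph{Lower bound.}
Since $b_\nu\ge1$, we may assume that $k:=\lfloor(d_\lambda-1)/1000\rfloor\ge1$. We first bound the Gram matrix $\Gamma=(\ip{e_l}{e_{l'}})_{l,l'\le k}$ from below.

Multiply coordinate $i$ by $\sqrt{\lambda/\lambda_i}$ for each $i\in\mathcal I$, and then project orthogonally to the image of $\beta$. This linear contraction turns the samples into centered Gaussian vectors with covariance $\Sigma'\preceq\lambda I$ and trace $\vartheta\ge\lambda(d_\lambda-1)\ge1000k\lambda$. Their Gram matrix satisfies $\Gamma'\preceq\Gamma$.

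For a unit vector $a$, the variable $a^\top\Gamma'a$ is distributed as $\|N(0,\Sigma')\|^2$. By \cite[Lemma~1]{LM00}, it lies within $2\sqrt{t\lambda\vartheta}+2\lambda t$ of $\vartheta$ with probability at least $1-2e^{-t}$. Apply this with $t=5k$ on a $1/4$-net of the unit sphere of size at most $9^k$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net \cite[Lemmas~5.2 and~5.4]{Ver12}. With probability at least $3/4$, we obtain
\[
\|\Gamma'-\vartheta I\|\le4\sqrt{5k\lambda\vartheta}+20k\lambda\le\vartheta/2,
\]
and consequently $\Gamma\succeq k\lambda I$.

Next, let $u_0$ minimize
\[
\E(1-\ip ue)^2+\lambda\|u\|^2=(1-\ip u\beta)^2+u^\top(\Sigma+\lambda I)u .
\]
The minimum equals $\lambda/r_\lambda^2$, so $\|u_0\|\le1/r_\lambda$. By Markov's inequality, the residuals $y_l=1-\ip{u_0}{e_l}$ satisfy $\|y\|^2\le4k\lambda/r_\lambda^2$ with probability at least $3/4$.

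When both events hold, there is $u_1$ with $\ip{u_1}{e_l}=y_l$ for all $l$ and $\|u_1\|^2=y^\top\Gamma^{-1}y\le4/r_\lambda^2$. The functional $u_0+u_1$ equals one on the affine hull and has norm at most $3/r_\lambda$. The hull therefore has distance at least $r_\lambda/3$ from the origin. Thus $\Prob\{\tau_\nu(r_\lambda/4)>k\}\ge1/2$, and $b_\nu(r_\lambda/4)\ge(k+1)/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sym}}]
Let $p=\nu\{\dist(e,V)\le s\}$, which we may assume positive. Retain only the samples in this set. Their law $\nu'$ is symmetric, and Wald's identity gives $b_\nu\le b_{\nu'}/p$.

Take $k=\lceil8\dim V+16s^2/r^2\rceil$ samples from $\nu'$. Let $X$ and $Y$ be the matrices whose columns are their components in $V$ and $V^\perp$. Let $P$ project $\R^k$ onto $\ker X$. The coefficients $a=P\mathbf 1$ satisfy
\[
\sum_ia_i=\mathbf 1^\top P\mathbf 1,\qquad\sum_ia_ie_i=YP\mathbf 1 .
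\]
Changing the signs of the samples independently preserves their joint law. The pair $(\mathbf 1^\top P\mathbf 1,YP\mathbf 1)$ therefore has the law of $(\varsigma^\top P\varsigma,YP\varsigma)$, where $\varsigma$ is an independent uniform sign vector. It follows that
\[
\E[k-\mathbf 1^\top P\mathbf 1]=\E\tr(I-P)\le\dim V\le k/8,\qquad
\E\|YP\mathbf 1\|^2=\E\|YP\|_F^2\le ks^2 .
\]
By Markov's inequality, with probability at least $1/2$ we have both $\mathbf 1^\top P\mathbf 1\ge k/2$ and $\|YP\mathbf 1\|\le2s\sqrt k$. Normalizing $a$ then gives a point of the affine hull with norm at most $4s/\sqrt k\le r$. By \eqref{eq:basic}, $b_{\nu'}(r)\le2k\le32(1+\dim V+s^2/r^2)$.
\end{proof}

\end{document}
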